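# The Limits of Decay Balancing: Which Reservation Prices Admit a Uniform Guarantee?

Claude

*Autonomous unpublished manuscript*

## Abstract

A vendor sells a finite stock to Poisson customers, holds a prior on their arrival rate, observes only sales, and maximizes expected discounted revenue. Farias and Van Roy proposed the decay balancing heuristic for this problem. They showed that it earns at least one third of optimal revenue given exponential reservation prices, a Gamma prior and at least two units, and they expected it to do well for other distributions. We study how far such a guarantee extends.

It does not extend to concave revenue functions. We construct a single light-tailed distribution with strictly concave revenue for which the worst-case performance ratio is zero at every inventory level, for Gamma priors of every coefficient of variation. When price elasticity is non-decreasing and eventually exceeds one, we find the exact boundary. A guarantee uniform over finite-mean priors and inventory levels holds if and only if the elasticity at price $p$ grows at least as fast as a constant multiple of $\sqrt{\log\log p}$. In this class only a vendor who starts with one unit is at risk: with two or more, the heuristic earns at least a quarter of clairvoyant revenue. For members of the class with a Pareto tail of index $\beta$, the worst one-unit ratio over mixtures of $K$ Gamma priors is of order $K^{-1/(\beta(\beta-1))}$.

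**Keywords:** dynamic pricing; demand learning; lower bounds; generalized failure rate.

## 1 Introduction

Consider a gallery holding a few prints by a new artist. The owner knows roughly what collectors will pay, but not how many will take an interest, and her uncertainty may span orders of magnitude. She has a pricing rule that is provably safe when reservation prices are exponentially distributed. Those of her collectors are not. Can she still rely on the rule?

Gallego and van Ryzin (1994) studied the underlying problem with a known arrival rate. Aviv and Pazgal (2005) and Araman and Caldentey (2009) placed a prior on the rate and examined certainty equivalent and greedy heuristics. Farias and Van Roy (2010) then introduced *decay balancing*, which sets price using the expected revenue of a clairvoyant who is told the rate. For exponential reservation prices, a Gamma prior and more than one unit, their Theorem 3 guarantees one third of optimal revenue. Their Theorems 2 and D.1 give guarantees that tend to one as the coefficient of variation of a Gamma prior vanishes. All of these results assume a non-decreasing hazard rate. The authors suggest that this assumption can be relaxed, and they anticipate good performance for general distributions and priors.

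There are two standard relaxations, and neither contains the other (Ziya et al. 2004). One asks that revenue be concave in the purchase probability, as in Gallego and van Ryzin (1994). The other asks that the price elasticity $\varepsilon(p)$ be non-decreasing, a property known as increasing generalized failure rate, or IGFR (Lariviere 2006). We include in IGFR the requirement that $\varepsilon$ eventually exceed one, and all our priors have finite mean. Decay balancing behaves very differently in the two classes.

Under concave revenue, neither type of guarantee survives. We construct one distribution, stochastically smaller than an exponential, for which a fixed price can beat decay balancing by an arbitrarily large factor. This happens at every inventory level and for Gamma priors with any prescribed coefficient of variation, however small (Theorem 1).

Under IGFR, decay balancing earns a fraction of optimal revenue bounded away from zero, over all priors and inventory levels, if and only if

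$$\liminf_{p\to\infty}\frac{\varepsilon(p)}{\sqrt{\log\log p}}>0. \tag{1}$$

This follows from Theorems 2 and 3. Lognormal and Weibull distributions satisfy (1), while Pareto and log-logistic distributions do not. The condition matters only for a vendor who starts with one unit. With two or more, the heuristic earns at least a quarter of clairvoyant revenue for every IGFR distribution. Our unfavorable priors are finite Gamma mixtures, the family used by Farias and Van Roy. For Pareto tails we find the exact order of the worst one-unit ratio as a function of the number of components (Theorem 5).

Condition (1) cannot be obtained from a uniform bound on the ratio of clairvoyant to optimal revenue. With one unit, that ratio is bounded exactly when $\liminf\varepsilon(p)/\log\log p>0$ (Theorem 4). Between the two thresholds, the heuristic keeps a uniform guarantee although the value approximation behind it can be wrong by an unbounded factor.

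Several other papers are related. Mason and Välimäki (2011) study optimal pricing of a single asset while the arrival rate is learned. Gershkov et al. (2018) analyze a mechanism that first sells cheaply in order to learn, and our proof of Theorem 2 likewise writes off the first sale. Chen and Farias (2013) give guarantees for re-optimized fixed prices under a stochastic market size. Ekbatani (2026) finds that run-out pricing behaves differently under exponential and Pareto demand, and asks where the boundary lies for that heuristic. Spreading an instance over geometrically spaced scales, and hedging across such scales, are familiar devices in posted pricing (see, for example, Babaioff et al. 2017), and we use both. We know of no earlier characterization of the distributions for which decay balancing has a uniform guarantee.

Section 2 states the model, and Section 3 describes the heuristic. Section 4 treats concave revenue, and Section 5 treats IGFR distributions. Section 6 concludes. Lemmas are proved in the appendix.

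## 2 Problem Formulation

A vendor starts with $x$ units. Customers arrive according to a Poisson process of rate $\lambda$, drawn from a prior on $(0,\infty)$ with finite mean. Reservation prices are independent with distribution $F$, where $F(0)=0$ and $F$ has a continuous positive density on $(0,\infty)$. A customer buys if her reservation price is at least the posted price. The vendor observes only sales. We choose the unit of time so that the discount rate is one, and write $J^*(x)$ for the supremum of expected discounted revenue over non-anticipating policies.

Let $\bar F=1-F$. The hazard rate is $\rho=F'/\bar F$ and the elasticity is $\varepsilon(p)=p\rho(p)$. The following assumption holds throughout and makes the heuristic well defined.

**Assumption 1.** *The function $p\bar F(p)$ tends to zero as $p\to\infty$, and has a maximizer $p^*$ such that $\bar F/\rho$ is strictly decreasing on $[p^*,\infty)$.*

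Section 5 uses a stronger condition.

**Assumption 2 (IGFR).** *The elasticity $\varepsilon$ is non-decreasing and exceeds one for large $p$.*

Since $(p\bar F)'=\bar F(1-\varepsilon)$ and $\bar F/\rho=p\bar F/\varepsilon$, Assumption 2 implies Assumption 1, with $p^*$ the largest solution of $\varepsilon(p)=1$.

We choose the currency so that $p^*=1$, and let $\lambda$ count only customers willing to pay that much. This rescales the prior and preserves Gamma shape parameters. Sales at price $p$ then occur at rate $\lambda Q(p)$, where $Q=\bar F/\bar F(1)$. Define

$$R(p)=pQ(p)\le 1,\qquad g(p)=\frac{Q(p)}{\rho(p)}=\frac{R(p)}{\varepsilon(p)}.$$

We have $g(1)=1$ and $(1/Q)'=1/g$. For $p\ge1$ it follows that $1/Q(p)\le p/g(p)$, that is, $g(p)\le R(p)$. Hence $\varepsilon\ge1$ and $R$ is non-increasing on $[1,\infty)$. Also, $g$ maps $[1,\infty)$ onto $(0,1]$, and we denote its inverse by $\hat p$.

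Finally, let $P(w)$ be the price at which $Q=1/w$. Then $P'(w)=g(P(w))$, and the derivative of $\log P$ with respect to $\log w$ is $1/\varepsilon(P(w))$.

## 3 Optimal Pricing and Decay Balancing

### 3.1 A Known Arrival Rate

For $y>0$ define the convex, non-increasing function

$$\psi(y)=\sup_{p\ge0}\big(p-y/Q(p)\big)^+ .$$

It vanishes for $y\ge1$, because $R\le1$. For $y\le1$, a price below one gives $(R(p)-y)/Q(p)\le1-y$, which is the value at $p=1$. Above one, the objective has derivative $1-y/g(p)$. The maximizer is therefore $p=\hat p(y)$, and

$$\psi(y)=p-y/Q(p)=p\,\big(1-1/\varepsilon(p)\big). \tag{2}$$

Let $J_\lambda(j)$ be the optimal revenue from $j$ units when $\lambda$ is known. Put $\Delta_\lambda(j)=J_\lambda(j)-J_\lambda(j-1)$ and $y_\lambda(j)=J_\lambda(j)/\lambda$, which lies in $(0,1]$ for $j\ge1$. The Bellman equation $J_\lambda(j)=\sup_p\lambda Q(p)(p-\Delta_\lambda(j))$ can be written as

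$$\Delta_\lambda(j)=\psi(y_\lambda(j)). \tag{3}$$

By induction, $y_\lambda(j)<1$. Equation (3) also shows that $J_\lambda$ is increasing and concave in $j$.

For one unit we write

$$V(\lambda)=J_\lambda(1)=\max_{w\ge1}\frac{\lambda P(w)}{\lambda+w}, \tag{4}$$

where the fraction is the revenue from the fixed price $P(w)$. Since $P$ increases and $P(w)/w$ does not,

$$V(\lambda)\le P(w)\max(1,\lambda/w)\qquad\text{for all }w\ge1. \tag{5}$$

Under IGFR we can compare $F$ with a distribution of constant elasticity.

**Lemma 1.** *Let Assumption 2 hold. Fix $y\in(0,1)$, and put $p=\hat p(y)$ and $\sigma=1/(\varepsilon(p)-1)$. Then*

$$\psi(y')\le\psi(y)\,(y/y')^\sigma\qquad\text{for all }y'>0. \tag{6}$$

*Moreover, $J_\lambda(j)\,(y_\lambda(j)/y)^\sigma\le jp$ for all $\lambda$ and $j$. When $j=1$, the right side may be replaced by $\psi(y)$.*

### 3.2 An Unknown Arrival Rate

The clairvoyant earns $\tilde J(x)=E[J_\lambda(x)]\ge J^*(x)$. With $j$ units in stock, *decay balancing* charges the price $p\ge1$ that solves

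$$g(p)\,E[\lambda\mid\text{history}]=E[J_\lambda(j)\mid\text{history}].$$

This is equation (5) of Farias and Van Roy (2010). We denote its revenue by $J^{\rm db}(x)$.

Call $u_t=\int_0^tQ(p_\tau)\,d\tau$ the *exposure* at time $t$. Given $\lambda$, sales occur when exposure reaches the points $U_1<U_2<\cdots$ of a Poisson process of rate $\lambda$. After $k-1$ sales and exposure $u$, the posterior is the prior reweighted by $\lambda^{k-1}e^{-\lambda u}$.

Let $\mathcal G_k$ be generated by $U_1,\dots,U_k$, and let $j_k=x-k+1$. Conditioning on $\mathcal G_k$ reweights the prior by $\lambda^ke^{-\lambda U_k}$. Decay balancing therefore makes its $k$th sale at the price

$$p_k=\hat p(\bar y_k),\qquad \bar y_k=E[y_\lambda(j_k)\mid\mathcal G_k]. \tag{7}$$

The next lemma removes discounting from the analysis.

**Lemma 2.** *Let $q_k=E[\Delta_\lambda(j_k)\mid\mathcal G_k]$. Then*

$$J^{\rm db}(x)\ge\sum_{k=1}^xE[\psi(\bar y_k)], \tag{8}$$

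$$2J^{\rm db}(x)\ge\tilde J(x)-\sum_{k=1}^xE[(q_k-p_k)^+]. \tag{9}$$

## 4 Unbounded Loss with Concave Revenue

Revenue per customer, as a function of the purchase probability $q$, is $q\bar F^{-1}(q)$. It is strictly concave exactly when $P$ is.

By (7), decay balancing picks the point at which the slope of $P$ equals a posterior mean. Suppose $P$ has a long, almost linear stretch. A small probability of a weak market can lift the posterior mean just above the slope of that stretch. The heuristic then prices below the stretch, although far more could be earned at its upper end. We build a distribution with infinitely many such stretches.

Let $G_a$ be a Gamma variable with shape $a$ and rate one. For integers $n\ge1$ set

$$\delta_n=\frac{\Pr(G_n\le 1/(4n))}{1+n^2}.$$

Note that $\delta_n(1+n^2)\le\Pr(G_1\le1/4)\le1/4$.

**Lemma 3.** *There is a distribution $F$ satisfying Assumption 1, with strictly concave revenue and $\bar F(p)\le e^{-p}$, that has the following property. For each $n$ there are $1\le W_n<W_n'$ such that, with $c_n=P(W_n)$ and $\theta_n=P'(W_n)$,*

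$$\theta_nW_n\le c_n/4,\qquad \theta_nW_n'=c_n/\delta_n,\qquad P(W_n')\ge(1-\delta_n)\theta_nW_n'.$$

**Theorem 1.** *Let $F$ be the distribution of Lemma 3. Fix $x\ge1$, $a>0$ and an integer $n\ge a+x$. Under the Gamma prior with shape $a$ and rate $b_n=\theta_n/(nc_n)$,*

$$\frac{J^{\rm db}(x)}{J^*(x)}\le\frac{2x}{an}.$$

*The same bound holds with the revenue of the best fixed price in place of $J^*(x)$. In particular, for every $x$ and $a$, the ratio has infimum zero over the rate parameter.*

**Proof.** We drop the subscript $n$ and put $\Lambda=\theta\lambda/c$. Under the prior, $\Lambda$ is distributed as $nG_a$. Lemma 3 gives

$$\frac{P(W')}{\theta(\lambda+W')}\ge\frac{1-\delta}{1+\delta\Lambda}\ge1-\delta(1+\Lambda),
\qquad
\frac{P(W)}{\theta(\lambda+W)}\ge\frac1{\Lambda+1/4}. \tag{10}$$

By (4), both left sides are at most $y_\lambda(1)/\theta$. Hence, for every $j\ge1$,

$$y_\lambda(j)/\theta\ge1+\mathbf 1\{\Lambda\le1/4\}-\delta(1+\Lambda).$$

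Given $\mathcal G_k$, the rate $\lambda$ is Gamma with shape $a+k\le n$ and rate $b+U_k$. So $\Lambda$ is conditionally stochastically smaller than $nG_n$, and

$$\bar y_k/\theta\ge1+\Pr(nG_n\le1/4)-\delta(1+n^2)=1.$$

Every sale is thus made at a price of at most $\hat p(\theta)=c$, and $J^{\rm db}(x)\le xc$.

By (10), the fixed price $P(W')$ earns, from its first sale alone, at least

$$c\,E\big[\Lambda(1-\delta(1+\Lambda))\big]=cna\big(1-\delta(1+n(a+1))\big)\ge cna/2,$$

where we used $a+1\le n$. ∎

The prior has coefficient of variation $1/\sqrt a$. For this $F$, therefore, no positive guarantee can be given in terms of inventory and the coefficient of variation.

## 5 Bounds on Performance Loss with Increasing Elasticity

Assumption 2 holds throughout this section. We first show that the heuristic prices adequately once it has seen a sale, which settles the case $x\ge2$. We then turn to $x=1$.

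An informal account of that case may help. A vendor who must search the $\log p$ price scales below $p$ has to move about $\log p$ times faster than a clairvoyant. This costs a factor $(\log p)^{1/\varepsilon}$ in price, so $\tilde J$ overstates $J^*$ by that factor. The overstatement makes decay balancing move faster still, at a further cost of about $(\log p)^{1/\varepsilon^2}$. The last factor is bounded exactly when (1) holds. Sections 5.2 to 5.4 give the proof.

### 5.1 A Uniform Bound for Two or More Units

Let $A_k=j_kp_k$ for $k<x$, and let $A_x=\psi(\bar y_x)$.

**Lemma 4.** *For $2\le k\le x$,*

$$E\Big[\big(E[J_\lambda(j_k)\mid\mathcal G_k]-A_k\big)^+\Big]\le\frac{\tilde J(j_k)}{2(k-1)}.$$

**Theorem 2.** *Under Assumption 2, for every prior and every $x\ge2$,*

$$J^{\rm db}(x)\ge\tfrac14\tilde J(x)\ge\tfrac14J^*(x).$$

**Proof.** The last term of (8), Lemma 4 and concavity of $\tilde J$ give

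$$J^{\rm db}(x)\ge E[A_x]\ge\Big(1-\frac1{2(x-1)}\Big)\tilde J(1)\ge\Big(1-\frac1{2(x-1)}\Big)\frac{\tilde J(x)}x.$$

This proves the claim for $x=2$ and $x=3$.

Let $x\ge4$. Concavity gives $q_k\le E[J_\lambda(j_k)\mid\mathcal G_k]/j_k$, and we have $p_k\ge A_k/j_k$. In (9), bound the term $k=1$ by $E[q_1]=\tilde J(x)-\tilde J(x-1)$ and the others by Lemma 4. This yields

$$2J^{\rm db}(x)\ge\tilde J(x-1)-\sum_{j=1}^{x-1}\frac{\tilde J(j)}{2j(x-j)}. \tag{11}$$

On $\{0,\dots,x\}$, the sequence $\tilde J$ is a non-negative combination of the sequences $\min(j,m)$ for $m=1,\dots,x$. It suffices to show that the right side of (11) is at least $m/2$ for each of them. Let $H=\sum_{j<x}1/j$, so that $H\le x/2\le x-2$. For $m<x$ the right side is at least $m(1-H/x)\ge m/2$. For $m=x$ it equals $x-1-H/2\ge x/2$. ∎

### 5.2 Decay Balancing Versus Optimal Revenue for One Unit

From here on, a value function without an argument refers to $x=1$. Define

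$$f(u)=E[\lambda e^{-\lambda u}],\qquad M(u)=E[V(\lambda)e^{-\lambda u}].$$

Then $f$ is the density of $U_1$, and $M$ decreases from $M(0)=\tilde J$ to $M(\infty)=0$. At exposure $u$, decay balancing charges $\pi(u)=\hat p(M(u)/f(u))$. Write $y_\lambda=V(\lambda)/\lambda$ and $\sigma(u)=1/(\varepsilon(\pi(u))-1)$.

Rates with $y_\lambda<M(u)/(2f(u))$ contribute at most $M(u)/2$ to $M(u)$. Therefore

$$E\Big[V(\lambda)\,\mathbf 1\Big\{y_\lambda\ge\frac{M(u)}{2f(u)}\Big\}\Big]\ge\frac{M(u)}2. \tag{12}$$

**Lemma 5.** *For all $m>0$ and $u_0\in[0,\infty]$,*

$$J^*\le m+\int_0^{u_0}f\,\psi(m/f)\,du+M(u_0),\qquad J^{\rm db}\le\int_0^{u_0}f\,\pi\,du+M(u_0).$$

The next lemma says that an error in the value approximation matters only after it is raised to the power $\sigma(u)$. Converting value errors into smaller price errors is the idea behind Corollary 1 of Farias and Van Roy (2010). Here the conversion is made separately at each exposure.

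**Lemma 6.** *Fix $p_0>1$. There is a constant $C$, depending only on $F$ and $p_0$, with the following property. If $(M(u)/J^*)^{\sigma(u)}\le B$ whenever $\pi(u)>p_0$, then $J^*\le C(1+B)J^{\rm db}$.*

To bound $J^*$ from below, we use a markdown policy that ignores the prior. It charges $e^i$ at times in $(1/(i+2),1/(i+1)]$, for $i=0,1,\dots$, and charges one after time one. Let $J_\lambda^{\rm md}$ be its revenue given $\lambda$.

**Lemma 7.** *Suppose $0<v\le V(\lambda)$ and $L\ge0$, and that $L\,\varepsilon(p)\ge2\log(1+\log p)$ whenever $1\le p\le v$. Then $J_\lambda^{\rm md}\ge ve^{-L}/20$.*

### 5.3 A Family of Unfavorable Priors

For $j\ge1$, let $P_j=P(e^j)$ and $r_j=R(P_j)=P_je^{-j}$. Put $\gamma_0=1/\varepsilon(P_1)<1$.

Given $s\ge0$ and an integer $K\ge6$, let $\nu_{K,s}$ be the mixture of exponential distributions with means $e^j$ and weights $j^s/P_j$, for $j=1,\dots,K$. We leave the weights unnormalized. This multiplies $f$, $M$ and all revenues by one constant and changes no price. Partition $[0,e^{-1}]$ into $I_K=[0,e^{-K}]$ and $I_j=(e^{-j-1},e^{-j}]$ for $1\le j<K$.

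**Lemma 8.** *There are constants $0<c\le1\le C$, depending only on $F$ and $s$, such that the following hold under $\nu_{K,s}$.*

1. *For $u\in I_j$, we have $j^s/(4r_j)\le f(u)\le Cj^s/r_j$ and $M(u)/f(u)\ge c\,j\,r_j$.*
2. *$\tilde J\ge cK^{s+1}$, and $M(e^{-n})\le Cn^{s+1}$ for integers $n\ge1$.*
3. *If $1/\varepsilon(p)\le\gamma$ for all $p\ge P(e^{K/2}/K)$, then $J^*\ge cK^{s+1-\gamma}$. One may always take $\gamma=\gamma_0$.*

We also need a simple estimate. Suppose $\beta\ge\varepsilon(P_j)$, $B\ge1$, $p\ge1$ and $g(p)\ge Br_j$. Then $R(p)\ge Br_j$, so $p\le P_j$. The bound on elasticity gives $R(p)/r_j\le(P_j/p)^{\beta-1}$. Using $1/Q=p/R$, we obtain

$$p\le P_j\,B^{-1/(\beta-1)},\qquad 1/Q(p)\le e^jB^{-1-1/(\beta-1)}. \tag{13}$$

By Lemma 8, this applies to $p=\pi(u)$ with $B=cj$ whenever $u\in I_j$ and $cj\ge1$.

### 5.4 The Threshold for a Uniform Guarantee

**Theorem 3.** *Let Assumption 2 hold and let $x=1$. If (1) holds, the infimum of $J^{\rm db}/J^*$ over all priors is positive. If (1) fails, the infimum over finite mixtures of exponential priors is zero.*

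**Proof.** *Sufficiency.* Condition (1) is equivalent to

$$\Theta=\sup_{p\ge1}\frac{\log(1+\log p)}{\varepsilon(p)^2}<\infty.$$

Let $\sigma_0=1/(\varepsilon(2)-1)$. Fix $u$ with $p=\pi(u)>2$, and put $y=M(u)/f(u)$ and $\sigma=\sigma(u)\le\sigma_0$.

Since $\varepsilon$ is non-decreasing, Lemma 7 applies with $v=\min(V(\lambda),p)$ and $L=2\Theta\varepsilon(p)$. If $y_\lambda\ge y/2$, then (3) and (6) give $V(\lambda)\le2^\sigma\psi(y)\le2^{\sigma_0}p$, so $v\ge2^{-\sigma_0}V(\lambda)$. By (12),

$$J^*\ge E[J^{\rm md}_\lambda]\ge\frac{2^{-\sigma_0}}{40}\,e^{-2\Theta\varepsilon(p)}M(u).$$

As $\sigma\varepsilon(p)=1+\sigma\le1+\sigma_0$, we conclude that

$$(M(u)/J^*)^\sigma\le(40\cdot2^{\sigma_0})^{\sigma_0}\,e^{2\Theta(1+\sigma_0)}.$$

The right side depends only on $F$. Lemma 6 with $p_0=2$ finishes this direction.

*Necessity.* Take $s=0$, let $c$ and $C$ be as in Lemma 8, and fix $A\ge3$. For a large price $\bar p$, set

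$$\beta=\varepsilon(\bar p),\qquad n=\big\lceil(eA/c^2)^{\beta^2}\big\rceil,\qquad K=\big\lceil(An)^{1/(1-\gamma_0)}\big\rceil.$$

Then $K\ge n\ge6$ and $cn\ge1$. Also $\log K\le C'\beta^2$, where $C'$ depends only on $F$ and $A$. Since (1) fails, we can make $\log\log\bar p/\beta^2$ as large as we like. Choose $\bar p$ so that $Ae^K\le\bar p$. In particular $AP_K\le\bar p$.

Use the prior $\nu_{K,0}$, and consider the policy that charges $A\pi(u)$ at exposure $u$. For $u\le e^{-n}$, (13) shows that this price is at most $\bar p$, so $1/Q(A\pi(u))\le A^\beta/Q(\pi(u))$. By (13) again, the time the policy takes to reach exposure $e^{-n}$ is

$$\int_0^{e^{-n}}\frac{du}{Q(A\pi(u))}\le A^\beta\sum_{j\ge n}(cj)^{-1-1/\beta}\le A^\beta c^{-2}(1+\beta)\,n^{-1/\beta}\le1.$$

The last step uses $n^{1/\beta}\ge e^\beta A^\beta c^{-2}$. Hence

$$J^*\ge\frac Ae\int_0^{e^{-n}}f\pi\,du.$$

Lemma 8 also gives $J^*\ge cK^{1-\gamma_0}\ge cAn$ and $M(e^{-n})\le Cn$. By Lemma 5,

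$$J^{\rm db}\le\int_0^{e^{-n}}f\pi\,du+M(e^{-n})\le\frac{e+C/c}{A}\,J^*.$$

Since $A$ is arbitrary, the infimum is zero. ∎

The accuracy of the value approximation has a different threshold.

**Theorem 4.** *Under Assumption 2, the following are equivalent.*

1. *$\liminf_{p\to\infty}\varepsilon(p)/\log\log p>0$.*
2. *$\tilde J(1)/J^*(1)$ is bounded over all priors.*
3. *$J^*(2)/J^*(1)$ is bounded over all priors.*

**Proof.** Theorem 2 and concavity give $\tilde J(1)/4\le J^*(2)\le2\tilde J(1)$, so statements 2 and 3 are equivalent.

If statement 1 holds, then $L=2\sup_{p\ge1}\log(1+\log p)/\varepsilon(p)$ is finite. Lemma 7 with $v=V(\lambda)$ gives $J^*\ge e^{-L}\tilde J/20$.

Suppose statement 1 fails. Take $s=0$ and fix $A\ge6$. Put $\beta=\varepsilon(\bar p)$ and $K=\lceil CA^\beta\rceil$. Choose $\bar p$ with $\log\log\bar p/\beta$ so large that $e^K\le\bar p$. Use the prior $\nu_{K,0}$, and let $m=K/A$.

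On $I_j$ we have $m/f\ge A^{\beta-1}r_j$. If $m/f\ge1$, then $\psi(m/f)=0$. Otherwise (13) gives $\psi(m/f)\le\hat p(m/f)\le P_j/A$. Lemma 5 with $u_0=e^{-1}$ now yields

$$J^*\le K/A+CK/A+C\le(1+2C)K/A.$$

Since $\tilde J\ge cK$ and $A$ is arbitrary, statement 2 fails. ∎

For example, let $\varepsilon(p)=(\log\log p)^\eta$ for large $p$. If $0<\eta<1/2$, decay balancing has no uniform guarantee. If $1/2\le\eta<1$, it has one although $\tilde J/J^*$ is unbounded.

Statement 3 bears on Lemma 12 of Farias and Van Roy (2010). For exponential reservation prices and Gamma shape above one, they bound $J^*(x)/J^*(x-1)$ by $2.05$ when $x>1$. With Pareto tails and mixture priors, a second unit can multiply optimal revenue by any factor.

### 5.5 The Exact Rate for Pareto Tails

We say that $F$ has a *Pareto tail of index $\beta>1$* if $\varepsilon(p)=\beta$ for all large $p$.

**Lemma 9.** *If $F$ has a Pareto tail of index $\beta$, there is a constant $C$, depending only on $F$, such that $\tilde J\le CK^{1/\beta}J^*$ for every mixture of at most $K$ Gamma priors.*

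**Theorem 5.** *Let $F$ satisfy Assumption 2 and have a Pareto tail of index $\beta$, and let $x=1$. There are positive constants $c_F$ and $C_F$ such that, for all $K\ge1$,*

$$c_F\,K^{-\frac1{\beta(\beta-1)}}\le\inf\frac{J^{\rm db}}{J^*}\le C_F\,K^{-\frac1{\beta(\beta-1)}},$$

*where the infimum is over mixtures of at most $K$ Gamma priors.*

**Proof.** Choose $p_0>1$ beyond which $\varepsilon=\beta$. When $\pi(u)>p_0$, we have $\sigma(u)=1/(\beta-1)$ and $M(u)/J^*\le\tilde J/J^*$. Lemmas 6 and 9 give the lower bound.

For the upper bound we may assume that $K$ is large. Use $\nu_{K,s}$ with $s=1/(\beta-1)$, take $c$ and $C$ from Lemma 8, and let $n=\lceil1/c\rceil$. By Lemmas 5 and 8 and inequality (13),

$$J^{\rm db}\le Cn^{s+1}+\sum_{j=n}^Ke^{-j}\cdot\frac{Cj^s}{r_j}\cdot P_j(cj)^{-s}\le Cn^{s+1}+Cc^{-s}K.$$

For large $K$, Lemma 8 gives $J^*\ge cK^{s+1-1/\beta}$. Finally, $s-1/\beta=1/(\beta(\beta-1))$. ∎

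## 6 Discussion and Conclusions

The hazard rate assumption of Farias and Van Roy can be relaxed a long way, but it cannot be replaced by concavity of revenue. Under concavity alone, decay balancing can lose almost everything despite light tails, a large stock and a concentrated prior. Under IGFR it has a uniform guarantee with two or more units, and condition (1) decides the remaining case.

The constant $1/4$ in Theorem 2 has not been optimized. It covers far more distributions and priors than the original $1/3$, against a stronger benchmark, but it does not improve that number for exponential reservation prices. We leave open the best constant over the IGFR class, and a characterization of the distributions outside it that admit a uniform guarantee.

## References

Araman, V. F., R. Caldentey. 2009. Dynamic pricing for nonperishable products with demand learning. *Operations Research* **57**(5) 1169–1188.

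Aviv, Y., A. Pazgal. 2005. Pricing of short life-cycle products through active learning. Working paper.

Babaioff, M., L. Blumrosen, S. Dughmi, Y. Singer. 2017. Posting prices with unknown distributions. *ACM Transactions on Economics and Computation* **5**(2).

Chen, Y., V. F. Farias. 2013. Simple policies for dynamic pricing with imperfect forecasts. *Operations Research* **61**(3) 612–624.

Ekbatani, F. 2026. Dynamic run-out pricing for perishable goods. arXiv:2610.17416.

Farias, V. F., B. Van Roy. 2010. Dynamic pricing with a prior on market response. *Operations Research* **58**(1) 16–29. Numbering follows the manuscript of January 20, 2009.

Gallego, G., G. van Ryzin. 1994. Optimal dynamic pricing of inventories with stochastic demand over finite horizons. *Management Science* **40**(8) 999–1020.

Gershkov, A., B. Moldovanu, P. Strack. 2018. Revenue-maximizing mechanisms with strategic customers and unknown, Markovian demand. *Management Science* **64**(5) 2031–2046.

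Lariviere, M. A. 2006. A note on probability distributions with increasing generalized failure rates. *Operations Research* **54**(3) 602–604.

Mason, R., J. Välimäki. 2011. Learning about the arrival of sales. *Journal of Economic Theory* **146**(4) 1699–1711.

Ziya, S., H. Ayhan, R. D. Foley. 2004. Relationships among three assumptions in revenue management. *Operations Research* **52**(5) 804–809.

## Appendix

### A Proofs for Section 3

**Proof of Lemma 1.** On $(0,1)$, the envelope theorem gives $\psi'(y)=-1/Q(\hat p(y))$. With (2),

$$\frac{d\log\psi}{d\log y}=-\frac1{\varepsilon(\hat p(y))-1}.$$

This is non-increasing in $y$, so $\log\psi$ is concave in $\log y$. The tangent inequality gives (6) for $y'<1$, and $\psi(y')=0$ otherwise.

By (3) and (6), $\Delta_\lambda(i)J_\lambda(i)^\sigma\le\psi(y)(\lambda y)^\sigma$ for every $i$. The case $i=1$ is the last assertion. Summing over $i\le j$ gives

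$$\frac{J_\lambda(j)^{1+\sigma}}{1+\sigma}\le\sum_{i=1}^j\Delta_\lambda(i)J_\lambda(i)^\sigma\le j\,\psi(y)(\lambda y)^\sigma.$$

By (2), $(1+\sigma)\psi(y)=p$, and the claim follows. ∎

**Proof of Lemma 2.** Between sales, the decay balancing price is a finite, continuous function of exposure. The time $t_k$ of the $k$th sale is therefore finite and $\mathcal G_k$-measurable. Let $x_t$ be the inventory at time $t$. On every path,

$$J_\lambda(x)=\sum_ke^{-t_k}\Delta_\lambda(j_k)+\int_0^\infty e^{-t}J_\lambda(x_t)\,dt.$$

Given $\lambda$, sales have intensity $\lambda Q(p_t)$ while stock remains. The integral thus has the same expectation as $\sum_ke^{-t_k}y_\lambda(j_k)/Q(p_k)$. Condition the $k$th terms on $\mathcal G_k$. By (2) and (7), $\bar y_k/Q(p_k)=p_k-\psi(\bar y_k)$. Since $J^{\rm db}(x)=\sum_kE[e^{-t_k}p_k]$, we get

$$\tilde J(x)-J^{\rm db}(x)=\sum_kE\big[e^{-t_k}(q_k-\psi(\bar y_k))\big]. \tag{14}$$

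Jensen's inequality and (3) give $q_k\ge\psi(\bar y_k)$. Dropping the discount factors can therefore only increase the right side. As $\sum_kE[q_k]=\tilde J(x)$, this proves (8).

Subtracting $J^{\rm db}(x)$ from (14) and using $\psi\ge0$ gives $\tilde J(x)-2J^{\rm db}(x)\le\sum_kE[e^{-t_k}(q_k-p_k)]$, which implies (9). ∎

### B Proofs for Section 4

**Proof of Lemma 3.** We construct an unbounded function $P$ on $[1/e,\infty)$, with a continuous, positive, strictly decreasing derivative, such that $P(w)\le1+\log w$.

Start with $P(w)=1+\log w$ on $[1/e,1]$ and $P(w)=2-1/w$ on $[1,e^2]$. Before stage $n$, the function is defined up to a point $w_0$ with $P(w_0)\le\log w_0$. Initially $w_0=e^2$.

At stage $n$, put $c=P(w_0)+1$ and $\delta=\delta_n$. Choose $W$ so large that $P'(w_0)(W-w_0)>1$ and $\log W\ge c+c/\delta$. Let $\theta=1/(4W)$. Since

$$\theta(W-w_0)<1<P'(w_0)(W-w_0),$$

we can let $P'$ decrease strictly and continuously from $P'(w_0)$ to $\theta$ on $[w_0,W]$, with integral one. Then $P(W)=c$, and $P\le c\le1+\log w_0$ on this interval.

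Put $W'=c/(\theta\delta)>W$. Let $P'$ decrease linearly from $\theta$ to $(1-\delta)\theta$ on $[W,W']$. On this interval $P\le c+c/\delta\le\log W$, so the next stage can start from $w_0=W'$. We have $\theta W=1/4\le c/4$ and

$$P(W')\ge c+(1-\delta)\theta(W'-W)\ge(1-\delta)\theta W'.$$

Each stage raises $P$ by at least one, so $P$ is unbounded.

Define $F$ by $\bar F(P(w))=1/(ew)$. It has a continuous positive density, and $\bar F(p)\le e^{-p}$. Its revenue function $qP(1/(eq))$ is strictly concave because $P$ is. Since $P(w)\le w$ with equality at $w=1$, we have $p^*=1$, and $P$ is the function defined in Section 2. Finally, $g(P(w))=P'(w)$ is strictly decreasing, so Assumption 1 holds. ∎

### C Proofs for Section 5

**Proof of Lemma 4.** Let $\phi(z)=z(1-\log z)$, so that $\phi\le1$. Write $J=J_\lambda(j_k)$, $y=\bar y_k$, $A=A_k$ and $\sigma=1/(\varepsilon(p_k)-1)$. Put

$$h=\frac{k-3/2}{U_k},\qquad Y=\frac{J}{\lambda y},\qquad Z=\frac{\lambda y}A,\qquad \kappa=\frac{hy}A.$$

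The variables $A$, $\sigma$ and $\kappa$ are $\mathcal G_k$-measurable, and $E[Y\mid\mathcal G_k]=1$. Lemma 1 says that $ZY^{1+\sigma}\le1$. Using $Y\log Y\ge Y-1$,

$$\begin{aligned}
J\,\phi(h/\lambda)&=A\kappa Y(1-\log\kappa+\log Z)\\
&\le A\big(Y\phi(\kappa)-\kappa(1+\sigma)Y\log Y\big)\\
&\le A\big(Y-\kappa(1+\sigma)(Y-1)\big).
\end{aligned}$$

Hence $E[J\phi(h/\lambda)\mid\mathcal G_k]\le A$. As $1-\phi\ge0$, the left side of the lemma is at most $E[J(1-\phi(h/\lambda))]$.

The variable $\lambda U_k$ is distributed as $G_k$ and is independent of $\lambda$, and hence of $J$. With $\Psi$ the digamma function,

$$E[\phi(h/\lambda)]=\frac{k-3/2}{k-1}\big(1+\Psi(k-1)-\log(k-3/2)\big).$$

The sequence $\Psi(n)-\log(n-1/2)$ tends to zero. It is non-increasing because $1/n\le\int_{n-1/2}^{n+1/2}dt/t$, so it is non-negative. Thus $E[\phi(h/\lambda)]\ge1-1/(2(k-1))$. ∎

**Proof of Lemma 5.** With one unit, a policy is a price path $p_t$ followed until the sale, and randomization does not help. Its revenue is $\int_0^\infty e^{-t}p_tQ(p_t)f(u_t)\,dt$.

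Given $\lambda$, the unit survives to exposure $u_0$ with probability $e^{-\lambda u_0}$ and then earns at most $V(\lambda)$. Exposures beyond $u_0$ therefore contribute at most $M(u_0)$ under any policy. Dropping the discount on the remainder gives the bound on $J^{\rm db}$.

For the bound on $J^*$, the definition of $\psi$ gives $pQ(p)f\le m+Q(p)f\psi(m/f)$ at every price. Multiply by $e^{-t}$, integrate over $\{t:u_t<u_0\}$, and use $du_t=Q(p_t)\,dt$. ∎

**Proof of Lemma 6.** Let $u_0=\inf\{u:\pi(u)\le p_0\}$, $\sigma_0=1/(\varepsilon(p_0)-1)$ and $m=J^*/2$. For $u<u_0$, inequality (6) gives

$$\psi(m/f)\le\psi(M/f)\,(2M/J^*)^{\sigma(u)}\le2^{\sigma_0}B\,\psi(M/f).$$

By (8), $\int_0^\infty f\psi(M/f)\,du\le J^{\rm db}$. Lemma 5 therefore gives

$$J^*/2\le2^{\sigma_0}BJ^{\rm db}+M(u_0).$$

It remains to bound $M(u_0)$ when $u_0<\infty$. Let $y_0=g(p_0)/2$. By continuity, $M(u_0)/f(u_0)\ge2y_0$. Since $\psi$ is convex and $\psi(1)=0$, we have $V(\lambda)=\psi(y_\lambda)\le C_0(1-y_\lambda)$ whenever $y_\lambda\ge y_0$, where $C_0=\psi(y_0)/(1-y_0)$. Using (12), then $\psi(y)\ge1-y$, and then (8),

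$$M(u_0)\le2C_0E[1-y_\lambda]=2C_0E[1-\bar y_1]\le2C_0E[\psi(\bar y_1)]\le2C_0J^{\rm db}.\qquad∎$$

**Proof of Lemma 7.** The price $e^i$ is held for a time of at least $1/(2(i+1)^2)$, before time one, and all earlier prices are higher. Hence

$$J_\lambda^{\rm md}\ge e^{i-1}\Big(1-\exp\Big(-\frac{\lambda Q(e^i)}{2(i+1)^2}\Big)\Big)\ge\frac{e^i}7\min\Big(1,\frac{\lambda Q(e^i)}{(i+1)^2}\Big),$$

where we used $e^{-1}(1-e^{-1/2})>1/7$.

If $v<e^L$, take $i=0$. Since $\lambda\ge V(\lambda)\ge v$, the bound is at least $\min(1,v)/7\ge ve^{-L}/7$.

If $v\ge e^L$, take $i=\lfloor\log v-L\rfloor$. By (2) and (3), $\hat p(y_\lambda)\ge V(\lambda)\ge v\ge1$. Therefore

$$v\le V(\lambda)=\lambda g(\hat p(y_\lambda))\le\lambda g(v)\le\lambda vQ(v),$$

so $\lambda Q(v)\ge1$. It follows that

$$\lambda Q(e^i)\ge\frac{Q(e^i)}{Q(v)}\ge(v/e^i)^{\varepsilon(e^i)}\ge e^{L\varepsilon(e^i)}\ge(i+1)^2.$$

Thus $J_\lambda^{\rm md}\ge e^i/7\ge ve^{-L}/(7e)$, and $7e<20$. ∎

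**Proof of Lemma 8.** Constants below depend only on $F$ and $s$. Direct integration gives

$$f(u)=\sum_{i=1}^K\frac{i^s}{r_i(1+e^iu)^2}.$$

Let $u\in I_j$. The term $i=j$ gives the lower bound on $f$. For $i\le j$ we have $r_j/r_i\le e^{-(1-\gamma_0)(j-i)}$. For $i=j+l$ with $l\ge1$ we have $r_j/r_i\le e^l$, $e^iu\ge e^{l-1}$ and $i\le j(1+l)$. Hence

$$f(u)\le\frac{j^s}{r_j}\Big(\sum_{l\ge0}e^{-(1-\gamma_0)l}+\sum_{l\ge1}(1+l)^se^{2-l}\Big),$$

which is the upper bound on $f$.

Under component $i\le j$, the event $e^i\le\lambda\le2e^i$ has probability $e^{-1}-e^{-2}$. On this event $e^{-\lambda u}\ge e^{-2}$, and $V(\lambda)\ge P_i/2$ by (4). So $M(u)$ is at least a constant times $\sum_{i\le j}i^s\ge j^{s+1}/(s+1)$. This completes part 1, and at $u=0$ it gives the bound on $\tilde J$.

By (5), $V(\lambda)\le P_i(1+\lambda e^{-i})$. Component $i$ therefore contributes at most $2i^s/(1+e^iu)$ to $M(u)$, and

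$$M(e^{-n})\le2n^{s+1}+2n^s\sum_{l\ge1}(1+l)^se^{-l}.$$

This completes part 2.

For part 3, charge $P(e^j/K)$ while exposure lies in $I_j$, for each $j\ge K/2$. Each such interval is crossed in time at most $1/K$, so all are crossed by time one. The price on $I_j$ is at least $P_jK^{-\gamma}$, and $I_j$ has length at least $e^{-j}/2$. By part 1,

$$J^*\ge\frac1{8e}K^{-\gamma}\sum_{K/2\le j\le K}j^s,$$

which is at least a constant times $K^{s+1-\gamma}$. The choice $\gamma=\gamma_0$ is allowed because $e^{K/2}/K\ge e$ for $K\ge6$. ∎

**Proof of Lemma 9.** Let $\gamma=1/\beta$. Constants below depend only on $F$. On $[1,\infty)$, the ratio $P(w)/w^\gamma$ lies between positive constants. By (5), $V(\lambda)\le C_1\min(\lambda,\lambda^\gamma)$.

Consider a component with shape $a$ and rate $b$. Put $\ell=(a+1)/b$, $X=\lambda/\ell$ and $\omega=a/(a+1)$. Then $E[X]=E[X^2]=\omega$, so $E[1-e^{-X}]\ge\omega/2$. By Jensen's inequality,

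$$E[X^\gamma]=\frac a{a+\gamma}\cdot\frac{E[G_{a+1}^\gamma]}{(a+1)^\gamma}\le\frac a{a+\gamma}\le\beta\omega.$$

The component's clairvoyant revenue is therefore at most $C_1\beta\omega\min(\ell,\ell^\gamma)$.

Assign to each component the price $P(\max(1,\ell/K))$. Charge these prices in decreasing order, each for time $1/K$, and then charge one.

- Under a component with $\ell\ge K$, this earns at least $e^{-1}P(\ell/K)\,\omega/2$.
- Under a component with $\ell<K$, a sale occurs by time two with probability at least $E[1-e^{-\ell X}]\ge\min(1,\ell)\,\omega/2$. Revenue is at least $e^{-2}$ times this.

In both cases revenue is at least a constant times $K^{-\gamma}\omega\min(\ell,\ell^\gamma)$. Averaging over components proves the lemma. ∎
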